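# HIGH-ACCURACY CALIBRATION UNDER COVARIATE SHIFT WITH A KNOWN SOURCE COVARIATE LAW: A SQUARE-ROOT LAW IN SHARED INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doubly robust calibration under covariate shift fails when the errors in its two nuisance functions, the density ratio and the conditional score CDF, reinforce each other. We ask how many observations are needed to control this effect when neither function need be learnable. Suppose that the source covariate law is known, the density ratio is bounded above and below, and the scores are continuous. Let the nuisances be drawn from finite libraries of unrestricted size, under a known joint law with mutual information at most $\kappa\ge2$. We prove that $O(\sqrt\kappa/\varepsilon^2+\kappa\log\kappa/\varepsilon^{3/2})$ observations per domain give mean absolute coverage error $\varepsilon$, averaged over that law. For $\varepsilon\le c/(\kappa\log^2\kappa)$ the order is $\sqrt\kappa/\varepsilon^2$, and this is optimal among threshold rules. The usual change-of-measure argument requires $\kappa/\varepsilon^2$. The upper bound persists if only $\kappa$ and one marginal of the joint law are known. The square-root law fails when the source covariate law is unknown.

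## 1 INTRODUCTION

Conformal prediction calibrates a score threshold so that the resulting set covers a future response with prescribed probability (Vovk et al., 2005). Under covariate shift, the threshold must be calibrated for a target population from which no responses are observed.

The standard solutions rely on learning a nuisance function. Weighted conformal prediction needs the target-to-source density ratio (Tibshirani et al., 2019). Doubly robust prediction (DRP) adds a conditional score CDF and pays the product of the two estimation errors (Yang et al., 2024). Such products are unavoidable when only the errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Access to a nuisance class helps. For a correctly specified library of $M$ functions, the functional estimators of Gu et al. (2026) and Gu (2026) reduce the nuisance contribution to order $\log M/n$. That bound becomes uninformative once the library is too large to learn.

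Regeneration methods aim to avoid learning the nuisances. They generate many plausible fits and rely on one of them having small downstream error (Zheng et al., 2025; Heng et al., 2026). Doubly propagated calibration (DPC) brings this idea to conformal prediction (Anonymous, 2027). Its authors observe that a run can succeed even when both fits are globally poor, provided the two errors do not reinforce each other. Their theory, however, assumes the success probability. It leaves open when success without global accuracy is possible and what it costs.

We study this question by measuring the opportunity for reinforcement directly, through the mutual information $\kappa$ between the two nuisances. Assume a known source covariate law, a density ratio bounded above and below, continuous scores, and a known law on finite libraries. We prove that the optimal mean absolute coverage error, in the worst case over such laws, is of order

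$$\frac{\kappa^{1/4}}{\sqrt n}\qquad\text{whenever }\kappa\ge2\text{ and }\kappa^{5/2}\log^4\kappa\le n. \tag{1}$$

Neither the dimension, the library sizes, nor any nuisance error appears. For larger $\kappa$ we obtain upper and lower bounds that do not match.

The exponent in (1) is the main point. Standard information bounds (Russo and Zou, 2016; Xu and Raginsky, 2017) lead to $\sqrt{\kappa/n}$. We show that this slower rate cannot be improved by a polynomial factor when the source covariate law is unknown and $\kappa$ is a power of $n$. Knowledge of that law therefore replaces $\kappa$ by $\sqrt\kappa$ in the required sample size. We are not aware of an earlier bound for this problem whose sample size is sublinear in $\kappa$.

The proof has three parts. We compare sampling with a Gaussian experiment, without smoothness assumptions. We remove from each nuisance the covariance structure that the data can detect. Finally, we prove an inequality for the inner product of the two residuals under any dependence with bounded mutual information.

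## 2 Notation and Background

We observe $n$ independent source pairs $(X_i,R_i)$, where $R_i=R(X_i,Y_i)$ is a fixed score, and $n$ independent target covariates. Write $P$ for the source covariate law, $w^\star$ for the density of the target covariate law with respect to $P$, and $m^\star(\theta,x)=\mathbb P(R\le\theta\mid X=x)$ for the conditional score CDF in both domains. The set $\mathcal C_\theta(x)=\{y:R(x,y)\le\theta\}$ has target coverage

$$F(\theta)=\int w^\star(x)\,m^\star(\theta,x)\,P(dx). \tag{2}$$

A *calibration rule* is a possibly randomized map from the data to a threshold $\widehat\theta$. Its loss is $|F(\widehat\theta)-(1-\alpha)|$, which penalizes both undercoverage and conservativeness. The expected loss also bounds the error in marginal coverage.

**Assumption 2.1.** The law $P$ is known. The pair $(w^\star,m^\star)$ lies in $\mathcal W\times\mathcal M$, where $\mathcal W$ and $\mathcal M$ are known finite libraries. Each $w\in\mathcal W$ is a $P$-density with $W^{-1}\le w\le W$. Each $m\in\mathcal M$ is a conditional CDF that is continuous in $\theta$.

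The symbols $C$ and $c$ denote positive absolute constants, and subscripts record any further dependence.

### 2.1 Reinforcement of Nuisance Errors

For fixed fits $(\widehat w,\widehat m)$, the bias of the DRP estimate of $F(\theta)$ is

$$-\big\langle \widehat w-w^\star,\ \widehat m(\theta,\cdot)-m^\star(\theta,\cdot)\big\rangle_{L_2(P)}. \tag{3}$$

This inner product can be small although both factors are large. Some restriction is still needed, because no estimator is uniformly consistent over arbitrary pairs, even with $P$ known (Robins and Ritov, 1997; Ritov et al., 2014).

### 2.2 Shared Information

Let $(w^\star,m^\star)$ be drawn from a law $\Pi$ with marginals $\Pi_w$ and $\Pi_m$. Define

$$I(\Pi)=\mathrm{KL}(\Pi\,\|\,\Pi_w\otimes\Pi_m).$$

Expectations below average over $\Pi$, the data, and any randomization.

The case $I(\Pi)=0$ corresponds to independent priors. It is a strong restriction, since it can force selection bias to be negligible (Linero, 2021). A bound $I(\Pi)\le\kappa$ permits dependence of any form, and each nuisance may still have arbitrarily large entropy.

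## 3 The Proposed Approach: Calibration by Posterior Regeneration

We regenerate the nuisance pair from its posterior and use the regenerated coverage to adjust the threshold. A minimax step then removes the need to know how the nuisances are coupled. No union of prediction sets is taken.

### 3.1 Step 1: Regenerate One Nuisance Pair

Draw $(\widetilde w,\widetilde m)$ from the posterior under $\Pi$, and set

$$\widetilde F(\theta)=\int\widetilde w(x)\,\widetilde m(\theta,x)\,P(dx). \tag{4}$$

### 3.2 Step 2: Calibrate the Threshold

The threshold is updated on the scale of source score quantiles. Later updates use larger batches.

**Algorithm 1** Calibration by posterior regeneration

**Input:** The two samples, $P$, $\Pi$, $W$, and $\alpha$.

1. Reserve $n_0=\lceil n/2\rceil$ source observations. For $t\in[0,1]$, let $\theta(t)$ be their $\max\{1,\lceil n_0t\rceil\}$-th smallest score. Set $t=1/2$.
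2. For $j=\lfloor\sqrt n/2\rfloor,\dots,2,1$:
   - Take $n_j=\lfloor n/(4j^2)\rfloor$ unused observations from each domain.
   - Compute $\widetilde F$ from one posterior draw given all observations used so far. (Step 1)
   - Replace $t$ by $t-\{\widetilde F(\theta(t))-(1-\alpha)\}/W$, clipped to $[0,1]$. (Step 2)
3. Return $\widehat\theta=\theta(t)$.

### 3.3 Step 3: Allow an Unknown Coupling

Suppose that we have only separate regeneration laws $\pi_w$ on $\mathcal W$ and $\pi_m$ on $\mathcal M$. We seek one rule that works for every $\Pi$ satisfying

$$\min\big\{\mathrm{KL}(\Pi\,\|\,\Pi_w\otimes\pi_m),\ \mathrm{KL}(\Pi\,\|\,\pi_w\otimes\Pi_m)\big\}\le\kappa. \tag{5}$$

The first divergence equals $I(\Pi)+\mathrm{KL}(\Pi_m\|\pi_m)$, and the second is analogous. Thus one regeneration law may be arbitrarily wrong. Define

$$\rho_n(\kappa)=\frac{\kappa^{1/4}}{\sqrt n}+\Big(\frac{\kappa\log\kappa}{n}\Big)^{2/3}.$$

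**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $\kappa\ge2$.*

*(a) If $I(\Pi)\le\kappa$, then for each fixed $\theta$ one posterior regeneration satisfies*
$$\mathbb E|\widetilde F(\theta)-F(\theta)|\le C\sqrt W\,\rho_n(\kappa).$$
*This part needs neither the lower bound on $w$ nor continuity of $m$.*

*(b) If $I(\Pi)\le\kappa$, then Algorithm 1 satisfies*
$$\mathbb E|F(\widehat\theta)-(1-\alpha)|\le C_W\,\rho_n(\kappa). \tag{6}$$

*(c) Given $\pi_w$, $\pi_m$, and $\kappa$, there is a calibration rule, not depending on $\Pi$, that satisfies (6) for every $\Pi$ obeying (5).*

Part (c) has a consequence in which the truth is fixed and the risk averages only over sampling and randomization.

**Corollary 3.2.** *Suppose Assumption 2.1 holds, and let $0<\delta\le e^{-2}$. Use the rule in Theorem 3.1(c) with $\kappa=\log(1/\delta)$. Call a pair $(w,m)$ exceptional if the expected loss at that pair exceeds $C_W\rho_n(\kappa)$. For every $w\in\mathcal W$, the exceptional $m$ have $\pi_m$-probability less than $\delta$. For every $m\in\mathcal M$, the exceptional $w$ have $\pi_w$-probability less than $\delta$.*

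At high accuracy, the sample size in this corollary is of order $\sqrt{\log(1/\delta)}/\varepsilon^2$. The proofs appear in Appendices A and B.

## 4 Lower Bounds

### 4.1 Known Source Covariate Law

**Theorem 4.1.** *Let $2\le\kappa\le n$. There are libraries and a law $P$ satisfying Assumption 2.1 with $W=2$, and a law $\Pi$ with $I(\Pi)\le\kappa$, such that every calibration rule satisfies*
$$\mathbb E|F(\widehat\theta)-(1-\alpha)|\ge c\,\alpha(1-\alpha)\Big(\frac{\kappa^{1/4}}{\sqrt n}+\frac\kappa n\Big).$$
*The rule may know $\Pi$.*

The first term of $\rho_n(\kappa)$ dominates when $\kappa^{5/2}\log^4\kappa\le n$. Hence Theorems 3.1 and 4.1 establish (1) for fixed $\alpha$ and $W\ge2$.

### 4.2 Unknown Source Covariate Law

**Theorem 4.2.** *Let $n\ge2$ and $e^{C\sqrt{\log n}}\le\kappa\le n$. There is a finitely supported law of $(P,w^\star,m^\star)$, with $1/2\le w^\star\le2$ and continuous scores, under which the mutual information between $(P,w^\star)$ and $m^\star$ is at most $\kappa$ and the following holds. Every calibration rule that knows this law, but not the realized $P$, satisfies*
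$$\mathbb E|F(\widehat\theta)-(1-\alpha)|\ge \alpha(1-\alpha)\,e^{-C\sqrt{\log n}}\sqrt{\kappa/n}.$$

For example, take $\kappa=n^{1/3}$. The optimal error is of order $n^{-5/12}$ when $P$ is known, and at least $n^{-1/3-o(1)}$ when it is not. Both theorems are proved in Appendix C.

## 5 Discussion

Under Assumption 2.1, a regenerated pair can give accurate coverage without recovering either nuisance. At high accuracy, the sample size this requires grows as the square root of the information the nuisances share.

Several limitations remain. Beyond $\kappa\approx n^{2/5}$, our bounds leave a gap, and we do not know whether $(\kappa\log\kappa/n)^{2/3}$ can be replaced by $\kappa/n$. The results concern mean absolute error and do not give exact distribution-free coverage. Posterior sampling may be expensive, and the rule in Theorem 3.1(c) comes from an existence argument. We make no claim about regeneration by subsampling an arbitrary learner, as used in DPC.

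## A THEORY FOR POSTERIOR REGENERATION

This appendix states three propositions and deduces Theorem 3.1 from them. Appendix B proves the propositions.

Vectors lie in a finite-dimensional Euclidean space. We write $|\cdot|$ for its norm, $\|\cdot\|$ for the Frobenius norm, and $I(\cdot\,;\cdot)$ for mutual information. The letter $\xi$ denotes a standard Gaussian vector, with law $\gamma$.

An observation of $x$ with *precision* $t$ is $x+\xi/\sqrt t$. It is statistically equivalent to any collection of independent observations whose precisions sum to $t$. A *replica* is a posterior draw that is conditionally independent of the truth given the data.

We repeatedly use the Gibbs variational formula
$$\log\int e^h\,d\pi=\sup_\nu\Big\{\int h\,d\nu-\mathrm{KL}(\nu\|\pi)\Big\}. \tag{7}$$
When a claim concerns only the joint law of $(x,Z)$, we take $Z$ conditionally independent of all other variables given $x$. Then $I(Z;u)\le I(Z;x)$ for any such variable $u$.

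### A.1 Sampling Dominates a Gaussian Experiment

Fix $\theta$, and abbreviate $w=w^\star$ and $m=m^\star(\theta,\cdot)$. The vectors $w/\sqrt W$ and $m$ lie in the unit ball of a finite-dimensional subspace of $L_2(P)$, namely the span of their possible values.

Let $\mathcal G_t$ consist of observations of both vectors with precision $t$. Let $\mathcal P_t$ consist of Poisson processes with intensities $tw\,dP$ and $tm\,dP$. All four observations are independent given the nuisance pair.

**Proposition A.1.** *For every $\Pi$ and every real function $\chi$ of the nuisance pair,*
$$\mathbb E\operatorname{Var}(\chi\mid\mathcal P_t)\le\mathbb E\operatorname{Var}(\chi\mid\mathcal G_t).$$

This is a comparison of the "less noisy" type; see Makur and Polyanskiy (2018).

### A.2 Regular Residuals

Fix real $n\ge1$ and $\kappa\ge2$, and put
$$N=n\sqrt\kappa,\qquad J=\lceil\log_2\kappa\rceil,\qquad\beta=576J^4/n^2.$$
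A *test* for a random vector is a random symmetric matrix $B$ with $0\preceq B\preceq n^{-1}\mathrm{Id}$, coupled with that vector in any way.

Call $u$ *regular* if $|u|\le2$ and, for every random orthogonal projection $H$ and every test $B$,
$$\mathbb E|Hu|^2\le\frac{16}{n}\{\mathbb E\operatorname{rank}H+I(H;u)\}, \tag{8}$$
$$\mathbb E\,u^{\mathsf T}Bu\le8\,\mathbb E\|B\|^2+8\beta\,I(B;u)+20/N. \tag{9}$$

**Proposition A.2.** *Let $z$ be a random vector with known law and $|z|\le1$. From an observation of precision $2n$ and independent randomization, one can construct a matrix $A$ and a vector $b$ such that $Az-b$ is regular and*
$$\|A\|_{\mathrm{op}}\le1,\qquad|b|\le1,\qquad\mathbb E\operatorname{rank}(\mathrm{Id}-A)\le N.$$

**Proposition A.3.** *If $u$ and $v$ are regular and $I(u;v)\le\kappa$, then $\mathbb E|\langle u,v\rangle|\le C\rho_n(\kappa)$.*

For comparison, taking $H$ in (8) to be the projection onto $v$ gives only the routine bound $C\sqrt{\kappa/n}$.

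### A.3 Proof of Theorem 3.1 and Corollary 3.2

*Part (a).* First consider the experiment $\mathcal G_{3n}$. Apply Proposition A.2 separately to $z=w/\sqrt W$ and $z'=m$, with independent randomization. This gives regular residuals $u=Az-b$ and $v=A'z'-b'$. By data processing, $I(u;v)\le\kappa$.

Let $y,y'$ be the remaining observations, each of precision $n$, and set
$$T=\langle y,y'\rangle-\langle Ay-b,A'y'-b'\rangle.$$
This is a second-order correction in the spirit of Robins et al. (2008). Given the truth and the preceding construction, $T$ has mean $\langle z,z'\rangle-\langle u,v\rangle$ and variance at most
$$18/n+\|\mathrm{Id}-A^{\mathsf T}A'\|^2/n^2.$$
The matrix $\mathrm{Id}-A^{\mathsf T}A'$ has operator norm at most $2$ and expected rank at most $2N$. The expected conditional variance is therefore at most $C\sqrt\kappa/n$. By Proposition A.3, $\sqrt W\,T$ estimates $\psi=F(\theta)$ with mean absolute error at most $C\sqrt W\rho_n(\kappa)$.

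In any experiment, a replica $\psi'$ and an estimator $\widehat\psi$ satisfy
$$2\int\mathbb E\operatorname{Var}(\mathbf 1\{\psi>r\}\mid\text{data})\,dr=\mathbb E|\psi-\psi'|\le2\,\mathbb E|\widehat\psi-\psi|. \tag{10}$$
The inequality holds because $(\psi',\widehat\psi)$ and $(\psi,\widehat\psi)$ have the same law.

We may assume $n\ge6$. Apply the construction above with $n/6$ in place of $n$. By (10) and Proposition A.1, a replica based on $\mathcal P_{n/2}$ has mean absolute error at most $C\sqrt W\rho_n(\kappa)$.

To simulate $\mathcal P_{n/2}$, take independent $\mathrm{Poisson}(n/2)$ numbers of observations from the two samples. Retain a source covariate only if its score is at most $\theta$. By Chebyshev's inequality, the available samples suffice except with probability at most $4/n$. Since $0\le\psi\le1$, we obtain an estimator with the required risk from the actual data. A final application of (10) proves (a).

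*Part (b).* The batches fit because $\sum_jn_j<n/2$. Let $F_{\rm src}$ be the source score CDF. Assumption 2.1 gives $F=\phi\circ F_{\rm src}$, where $\phi$ maps $[0,1]$ onto itself with difference quotients in $[W^{-1},W]$. Put
$$t^\star=\phi^{-1}(1-\alpha),\qquad\Delta=\sup_t|F_{\rm src}(\theta(t))-t|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\Delta\le C/\sqrt n$.

Let $e_j=|\widetilde F(\theta(t))-F(\theta(t))|$ at stage $j$. The update satisfies
$$|t_{\rm new}-t^\star|\le(1-W^{-2})|t-t^\star|+\Delta+e_j/W. \tag{11}$$

Let $D_w$ and $D_m$ be the target and source data used before this stage. Since $P$ is fixed, they are generated independently from $w^\star$ and $m^\star$, respectively. The chain rule gives
$$I(w^\star;m^\star\mid D_w,D_m)\le I(w^\star,D_w;m^\star,D_m)=I(\Pi).$$
Earlier posterior draws carry no further information about the truth. We can therefore apply (a) conditionally on the past.

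For $\kappa'\ge2$ we have $\rho_n(\kappa')\le C(1+\kappa'/\kappa)\rho_n(\kappa)$. Together with $n_j\ge n/(8j^2)$, this yields
$$\mathbb Ee_j\le C\sqrt W\,j^{4/3}\rho_n(\kappa).$$
Iterating (11), the final value of $t$ satisfies
$$\mathbb E|t-t^\star|\le(1-W^{-2})^{\lfloor\sqrt n/2\rfloor}+C\rho_n(\kappa)\sum_{j\ge1}(1-W^{-2})^{j-1}j^{4/3}.$$
The loss is at most $W(|t-t^\star|+\Delta)$, which proves (b).

*Part (c).* Each divergence in (5) is convex and lower semicontinuous in $\Pi$, and each is at least $I(\Pi)$. Thus (5) defines a union of two compact convex sets. On its convex hull $\mathcal K$, conditioning on the mixture label gives $I(\Pi)\le\kappa+\log2$.

The risk vectors of randomized rules form a convex subset of $[0,1]^{\mathcal W\times\mathcal M}$. The minimax theorem and (b) give
$$\inf_{\widehat\theta}\sup_{\Pi\in\mathcal K}\mathbb E|F(\widehat\theta)-(1-\alpha)|=\sup_{\Pi\in\mathcal K}\inf_{\widehat\theta}\mathbb E|F(\widehat\theta)-(1-\alpha)|\le C_W\rho_n(\kappa).$$
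Enlarging $C_W$ gives a rule that attains the bound.

*The corollary.* Fix $w$, and suppose its exceptional set $E$ has $\pi_m(E)\ge\delta$. Take $w^\star=w$ and $m^\star\sim\pi_m(\cdot\mid E)$. This law obeys (5) but violates (6), a contradiction. The other claim is symmetric. □

## B TECHNICAL DERIVATIONS FOR THE UPPER BOUND

### B.1 Proof of Proposition A.1

Let $V(s,t)=\mathbb E\operatorname{Var}(\chi\mid\mathcal P_s,\mathcal G_t)$. In this proof, covariances and bars denote posterior covariances and means. Additional data reduce $V$ by the mean squared change in the posterior mean of $\chi$.

A Gaussian increment of precision $h$ changes that mean, to first order, by $\sqrt h$ times the inner product of the noise with the covariance between $\chi$ and the signal. This is the low-precision expansion used by Guo et al. (2005). Hence
$$-\partial_tV=\mathbb E\int\Big\{\frac{\operatorname{Cov}(\chi,w(x))^2}{W}+\operatorname{Cov}(\chi,m(x))^2\Big\}P(dx).$$

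In Poisson time $h$, the first process produces a point at $x$ with probability $h\bar w(x)P(dx)$, to first order. By Bayes' rule, this changes the posterior mean by $\operatorname{Cov}(\chi,w(x))/\bar w(x)+O(h)$. The second process behaves in the same way. Increments with no point, or with at least two points, contribute $O(h^2)$. Thus, with $0/0=0$,
$$-\partial_sV=\mathbb E\int\Big\{\frac{\operatorname{Cov}(\chi,w(x))^2}{\bar w(x)}+\frac{\operatorname{Cov}(\chi,m(x))^2}{\bar m(x)}\Big\}P(dx).$$

Because the parameter set is finite, both expansions are uniform over the posterior. Both right derivatives are expectations of bounded continuous functions of the posterior, which is continuous in probability in $(s,t)$. Hence $V$ is continuously differentiable.

Since $\bar w\le W$ and $\bar m\le1$, we have $\partial_sV\le\partial_tV$. Integrating along the segment from $(0,t)$ to $(t,0)$ gives $V(t,0)\le V(0,t)$. □

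### B.2 Proof of Proposition A.2

For $|x|\le1$ and $1\le a\le2$, define
$$\Phi_a(x)=\sup_{B\text{ a test}}\Big[\mathbb E\,x^{\mathsf T}Bx-a\{\mathbb E\|B\|^2+\beta I(B;x)\}\Big].$$
This depends only on the law of $x$ and lies in $[0,1/n]$. The next lemma roughly halves it. The selection step is a standard Gibbs posterior (Catoni, 2007).

**Lemma B.1.** *Let $|x|\le1$ and $1+1/J\le a\le2$. From the law of $x$ and an observation of precision $n'=n/J$, one can generate a projection $H$ such that*
$$\mathbb E\operatorname{rank}H\le N\,\mathbb E|Hx|^2,\qquad\Phi_a(x-Hx)\le\tfrac12\Phi_{a-1/J}(x)+2/N.$$

*Proof.* Choose a test $B^\star$ whose value is within $1/N$ of $\Phi_a(x)$, and let $\pi$ be its law. Given $y=x+\xi/\sqrt{n'}$, draw $B$ from
$$\pi_y(dB)\propto\exp\Big\{\frac{y^{\mathsf T}By-\operatorname{tr}B/n'-a\|B\|^2}{a\beta}\Big\}\pi(dB).$$
Set
$$K=\mathbb E\,\mathrm{KL}(\pi_y\|\pi)\ge I(B;x),\qquad G=\mathbb E\,x^{\mathsf T}Bx,\qquad L=\mathbb E\|B\|^2+\beta K,$$
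and let $\zeta=y^{\mathsf T}By-\operatorname{tr}B/n'-x^{\mathsf T}Bx$. The law $\pi_y$ attains the supremum in (7). Comparing it with the law of $B^\star$ given $x$, which does not involve $\xi$, gives
$$G+\mathbb E\zeta-aL\ge\Phi_a(x)-1/N. \tag{12}$$

We next bound $\mathbb E\zeta$. For a scalar standard Gaussian $g$ and $0\le p\le1/4$,
$$\log\mathbb Ee^{p(g^2-1)+qg}\le2p^2+q^2.$$
Put $\epsilon=1/(12J)$ and $t=\epsilon n'^2/4$, so that $1/t=\epsilon\beta$. For fixed $x$ and $B$, diagonalize $B$ and use $|Bx|^2\le x^{\mathsf T}Bx/n'$. This gives
$$\log\mathbb E_\xi e^{t\zeta}\le\frac{2t^2\|B\|^2}{n'^2}+\frac{4t^2|Bx|^2}{n'}\le t\epsilon\,(\|B\|^2+x^{\mathsf T}Bx).$$
By (7) and Jensen's inequality, $\mathbb E\zeta\le\epsilon(G+L)$. Therefore
$$G-aL\ge\Phi_a(x)-1/N-\epsilon(G+L). \tag{13}$$

Write $\Phi'=\Phi_{a-1/J}(x)$. By definition, $G-(a-1/J)L\le\Phi'$. Combining this with (13) and $\Phi_a\ge0$ gives
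$$L/J\le\Phi'+1/N+\epsilon(G+L),\qquad G\le\Phi'+2L.$$
It follows that $G+L\le4J(\Phi'+1/N)+(G+L)/4$, and hence
$$\epsilon(G+L)\le\tfrac12(\Phi'+1/N). \tag{14}$$

Let $\Sigma=\mathbb E[xx^{\mathsf T}\mid B]$, and let $H$ be its spectral projection for eigenvalues above $1/N$. Then $\operatorname{rank}H\le N\operatorname{tr}(H\Sigma)$, which proves the rank bound.

Among matrices $0\preceq B_0\preceq n^{-1}\mathrm{Id}$, the quantity $\operatorname{tr}(B_0\Sigma)-a\|B_0\|^2$ is maximized by capping the eigenvalues of $\Sigma/(2a)$ at $1/n$. Replacing this maximizer $B_0$ by $HB_0$ loses at most $\operatorname{tr}\Sigma/(4N)\le1/(4N)$.

Now let $B'$ be any test for $H^\perp x$, where $H^\perp=\mathrm{Id}-H$. Then
$$B''=HB_0+H^\perp B'H^\perp$$
is a test for $x$, since its two summands have orthogonal ranges. Moreover,
$$\|B''\|^2\le\|HB_0\|^2+\|B'\|^2,$$
$$I(B'';x)\le I(B;x)+I(B';x,B)\le K+I(B';H^\perp x).$$
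Taking the supremum over $B'$ yields
$$\Phi_a(x)\ge G-aL-\frac1{4N}+\Phi_a(H^\perp x).$$
Together with (13) and (14), this proves the lemma. □

*Proof of Proposition A.2.* Start from $x_0=z$. Apply the lemma $J$ times with $a=1+j/J$, setting $x_j=(\mathrm{Id}-H_j)x_{j-1}=A_jz$.

Each $A_j$ is a known contraction. An observation of $x_j$ with precision $t$ can therefore be formed from a fresh observation $y$ of $z$ with that precision, as
$$A_jy+(\mathrm{Id}-A_jA_j^{\mathsf T})^{1/2}\xi/\sqrt t.$$

Put $A=A_J$ and $x=x_J$. Since $\sum_j|H_jx_{j-1}|^2\le1$,
$$\mathbb E\operatorname{rank}(\mathrm{Id}-A)\le\sum_j\mathbb E\operatorname{rank}H_j\le N.$$
The recursion in the lemma also gives
$$\Phi_2(x)\le2^{-J}/n+4/N\le5/N. \tag{15}$$

Use the remaining precision to observe $y=x+\xi/\sqrt n$. Set $b=\mathbb E[x\mid y]$ and $u=x-b$. Let $x'$ be a replica given $y$. Then $\xi'=\sqrt n(y-x')$ is also standard Gaussian, and
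$$u=\mathbb E[x-x'\mid x,y],\qquad x-x'=(\xi'-\xi)/\sqrt n.$$
For a fixed projection $H$, Jensen's and the Cauchy–Schwarz inequalities give
$$\mathbb Ee^{n|Hu|^2/16}\le\mathbb Ee^{(|H\xi|^2+|H\xi'|^2)/8}\le\mathbb Ee^{|H\xi|^2/4}\le e^{\operatorname{rank}H}.$$
Formula (7) now gives (8).

Finally, every test $B$ for $u$ satisfies
$$\mathbb E\,u^{\mathsf T}Bu\le2\,\mathbb E\,x^{\mathsf T}Bx+2\,\mathbb E\,x'^{\mathsf T}Bx'.$$
Both $x$ and $x'$ satisfy (15), and each has information at most $I(B;u)$ with $B$. This proves (9). □

### B.3 Proof of Proposition A.3

The proof uses an auxiliary Gaussian observation, as in stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). For a bounded random vector $x$, define
$$y=\sqrt\lambda\,x+\xi,\qquad f(y)=\mathbb E[x\mid y],\qquad D(\lambda)=\mathbb E|f(y)|^2.$$
We show that a large inner product forces $D$ to be large. Regularity then forces $D$ to grow quadratically in $\lambda$, whereas (8) permits only linear growth.

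**Lemma B.2.** *Let $x'$ be a replica given $y$, and let $K_0=\mathrm{KL}(\mathrm{law}(y)\|\gamma)$. Then*
$$I(x;x')+K_0\le\lambda D(\lambda). \tag{16}$$
*If $x=u+v$ with $u,v$ bounded and $I(u;v)<\infty$, then*
$$\mathbb E\langle u,v\rangle\le I(u;v)/\lambda+2D(\lambda). \tag{17}$$

*Proof.* We have $I(x;y)=\lambda\mathbb E|x|^2/2-K_0$ and $\mathbb E\langle x,x'\rangle=D(\lambda)$. Apply (7) to the law of $y$ given $(x,x')$, with reference measure $\gamma$ and function $\sqrt\lambda\langle y,x+x'\rangle$. This gives
$$I(x,x';y)+K_0\ge2\lambda\mathbb E|x|^2-\tfrac\lambda2\mathbb E|x+x'|^2=\lambda\mathbb E|x|^2-\lambda D(\lambda).$$
Conditional independence gives $I(x;x')=2I(x;y)-I(x,x';y)$. These relations prove (16).

For (17), let $\mu_1,\mu_2$ be the marginal laws of $u,v$, and put
$$L_z(y)=e^{\sqrt\lambda\langle y,z\rangle-\lambda|z|^2/2},\qquad\bar L_i(y)=\int L_z(y)\,\mu_i(dz).$$
Compare the true law of $(u,v,y)$ with the probability measure
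$$\gamma(dy)\,\frac{L_u(y)\mu_1(du)}{\bar L_1(y)}\,\frac{L_v(y)\mu_2(dv)}{\bar L_2(y)}.$$
Since $L_{u+v}=L_uL_ve^{-\lambda\langle u,v\rangle}$, nonnegativity of relative entropy gives
$$0\le I(u;v)-\lambda\mathbb E\langle u,v\rangle+\mathbb E\log\bar L_1(y)+\mathbb E\log\bar L_2(y).$$
Each $\bar L_i$ is a $\gamma$-density, so each of the last two terms is at most $K_0$. Now use (16). □

Let $u,v$ be as in Proposition A.3. Choose $s\in\{-1,1\}$ with $s\langle u,v\rangle=|\langle u,v\rangle|$. From now on take $x=u+sv$. Then $|x|\le4$, and $x$ satisfies (8) and (9) with their right sides multiplied by $4$.

Put $\ell=128/n$. For any random variable $Z$, let $\Sigma_Z=\mathbb E[xx^{\mathsf T}\mid Z]$, and let $H$ be its spectral projection for eigenvalues above $\ell$. Then
$$\mathbb E\operatorname{tr}(H\Sigma_Z)\le\ell\,I(Z;x),\qquad\mathbb E\|H^\perp\Sigma_Z\|^2\le C\{\beta I(Z;x)+1/N\}. \tag{18}$$
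The first bound follows from (8) and $\operatorname{rank}H\le\operatorname{tr}(H\Sigma_Z)/\ell$. The second follows from (9) with $B=H^\perp\Sigma_Z/128$. In both cases, one term on the right is absorbed into the left.

In particular, take $Z=y$. Since $|f(y)|^2\le\|\Sigma_y\|_{\rm op}$ and $I(y;x)\le8\lambda$,
$$D(\lambda)\le9\ell\lambda\qquad(\lambda\ge1). \tag{19}$$

**Lemma B.3.** *There is an absolute constant $C_0\ge1$ such that, if $\lambda\sqrt\beta\le1$ and $D(\lambda)>0$, then*
$$D(4\lambda)\ge\frac{16D(\lambda)}{1+\delta(\lambda)},\qquad\delta(\lambda)=C_0\Big\{\lambda\sqrt\beta+\frac{1/n+\lambda/N}{D(\lambda)}\Big\}.$$

*Proof.* For fixed $x$, expand $\xi\mapsto f(\sqrt\lambda x+\xi)$ in Hermite polynomials. Let $E_k$ be the squared $L_2$ norm of its degree-$k$ component, averaged over $x$. Then $\sum_kE_k=D(\lambda)$.

Realize $y$ as $y_+/2+(\sqrt3/2)\xi''$, where $y_+=2\sqrt\lambda x+\xi_+$ and the two noises are independent. Put $g(y_+)=\mathbb E[f(y)\mid y_+]$. Averaging over $\xi''$ multiplies the degree-$k$ component by $2^{-k}$. Therefore
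$$\mathbb E|g|^2=\sum_k4^{-k}E_k\le E_0+E_1+D(\lambda)/16.$$
Also $\mathbb E\langle\mathbb E[x\mid y_+],g\rangle=\mathbb E\langle x,f(y)\rangle=D(\lambda)$. By Cauchy–Schwarz,
$$D(\lambda)^2\le D(4\lambda)\{E_0+E_1+D(\lambda)/16\}. \tag{20}$$

It remains to bound $E_0+E_1$. Let $x'$ be a replica given $y$. The Jacobian of $f$ is $\sqrt\lambda\operatorname{Cov}(x'\mid y)$. By Gaussian integration by parts, the components of degrees zero and one are $f_0$ and $\sqrt\lambda\,\Gamma\xi$, where
$$f_0=\mathbb E[x'\mid x],\qquad\Gamma=\mathbb E[\operatorname{Cov}(x'\mid y)\mid x].$$
Set $S=\mathbb E[x'x'^{\mathsf T}\mid x]$. Then $f_0f_0^{\mathsf T}\preceq S$ and $0\preceq\Gamma\preceq S$. Let $H$ be the spectral projection of $S$ for eigenvalues above $\ell$.

Because $f(y)=\mathbb E[x'\mid x,y]$, Bessel's and Jensen's inequalities give
$$\mathbb E|Hf_0|^2+\lambda\mathbb E\|H\Gamma\|^2\le\mathbb E|Hf(y)|^2\le\mathbb E\operatorname{tr}(HS).$$
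On the complementary subspace,
$$|H^\perp f_0|^2\le\ell,\qquad\|H^\perp\Gamma H\|\le\|H\Gamma\|,\qquad\|H^\perp\Gamma H^\perp\|\le\|H^\perp S\|.$$
The middle inequality uses the symmetry of $\Gamma$. Adding the bounds gives
$$E_0+E_1\le2\,\mathbb E\operatorname{tr}(HS)+\ell+\lambda\,\mathbb E\|H^\perp S\|^2.$$

The vector $x'$ has the same law as $x$, so (18) applies to it with $Z=x$. By (16), the information involved is at most $\lambda D(\lambda)$. Consequently,
$$E_0+E_1\le C\big\{(\lambda/n+\beta\lambda^2)D(\lambda)+1/n+\lambda/N\big\}.$$
Since $1/n\le\sqrt\beta$ and $\lambda\sqrt\beta\le1$, substitution into (20) proves the lemma. □

*Proof of Proposition A.3.* We first show that
$$D(\lambda)\le C\Big(\frac1n+\frac\lambda N+\frac{\lambda^2\sqrt\beta}{n}\Big)\qquad(\lambda\ge1). \tag{21}$$
We may assume $D(\lambda)>4C_0(1/n+\lambda/N)$. Put $\lambda_k=4^k\lambda$ and $\lambda_*=1/(4C_0\sqrt\beta)$. Let $r\ge0$ be the first index with $\lambda_r>\lambda_*$.

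Induction using Lemma B.3 shows that, for $k<r$,
$$D(\lambda_k)\ge8^kD(\lambda),\qquad\delta(\lambda_k)\le4^{-(r-k)}+2^{-k-2}\le\tfrac12.$$
Hence $\sum_{k<r}\delta(\lambda_k)<1$. Multiplying the inequalities of Lemma B.3 gives $D(\lambda_r)\ge16^rD(\lambda)/e$. By (19),
$$D(\lambda)\le9e\ell\,\lambda^2/\lambda_r\le9e\ell\,\lambda^2/\lambda_*,$$
which proves (21).

Now $I(u;sv)\le\kappa+\log2$. Apply (17) and (21) with
$$\lambda=\min\{\sqrt{\kappa N},\ (\kappa n/\sqrt\beta)^{1/3}\}.$$
This gives
$$\mathbb E|\langle u,v\rangle|\le C\Big\{\sqrt{\frac\kappa N}+\Big(\frac{\kappa^2\sqrt\beta}{n}\Big)^{1/3}+\frac1n\Big\}\le C\rho_n(\kappa).$$
If the chosen $\lambda$ is below $1$, the second term in braces exceeds $1$, and the bound follows from $|\langle u,v\rangle|\le4$. □

## C TECHNICAL DERIVATIONS FOR THE LOWER BOUNDS

### C.1 Reduction to Testing

All constructions have scores in $[0,1]$, with
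$$m^\star(\theta,x)=\theta+V(x)\theta(1-\theta),\qquad|V|\le1.$$
Thus $F(\theta)=\theta+T\theta(1-\theta)$, where $T$ is the target mean of $V$.

Each construction involves a hidden uniform sign $s$. Suppose that the two data laws given $s$ are within total variation $\tau$, and that $\mathbb P(sT<t)\le p$. With probability at least $(1-\tau)/2$, either $s=1$ and $\widehat\theta\ge1-\alpha$, or $s=-1$ and $\widehat\theta<1-\alpha$. Monotonicity of $F$ then gives
$$\mathbb E|F(\widehat\theta)-(1-\alpha)|\ge t\,\alpha(1-\alpha)\{(1-\tau)/2-p\}. \tag{22}$$
We also use the Chernoff bound $\mathbb P\{\mathrm{Poisson}(8n)<n\}\le(8e^{-7})^n<0.01$.

### C.2 Proof of Theorem 4.1

It suffices to prove each of the two terms separately.

*The first term.* We use paired cells, as in Robins et al. (2009), and spread the dependence thinly over them. A related square-root dependence on mutual information occurs in communication complexity (Bottesch et al., 2015).

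Let $d=\lceil1000n\sqrt\kappa\rceil$ and $\delta=\sqrt{\kappa/d}$, and let $P$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$. Given $s$, draw independent sign pairs $(U_j,V_j)$ with probabilities $(1+s\delta U_jV_j)/4$. Set
$$w^\star(j,b)=1+bU_j/2,\qquad V(j,b)=bV_j.$$
Both sign vectors are marginally uniform, so convexity gives $I(\Pi)\le d\delta^2=\kappa$. Here $T=(2d)^{-1}\sum_jU_jV_j$, and Cantelli's inequality gives
$$\mathbb P(sT<\delta/8)\le(1+9\kappa/16)^{-1}\le8/17.$$

Replace the sample sizes by independent $\mathrm{Poisson}(8n)$ variables. Given $s$, the data from different cell pairs are then independent. Relative to the model $\delta=0$, the likelihood ratio for pair $j$ is
$$1+s\delta\,\mathbb E_0[U_j\mid\text{target data}]\ \mathbb E_0[V_j\mid\text{source data}].$$
The two conditional means are independent under that model. Each is bounded by $1$ and vanishes if its sample has no point in the pair. Each therefore has second moment at most $8n/d$.

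The total $\chi^2$ divergence from the model $\delta=0$ is thus at most $\exp(64\kappa n^2/d^2)-1$. Hence the two Poissonized laws are within total variation $0.01$. Returning to fixed sample sizes adds at most $0.04$. Applying (22) with $\tau=0.05$ and $p=8/17$ gives the first term, since $\delta\asymp\kappa^{1/4}/\sqrt n$.

*The second term.* We may assume $\kappa\ge20$, since otherwise the first term dominates up to a constant. Put $k=\lfloor\kappa\rfloor$ and $q=k/(100n)$. Let $P$ spread mass $q$ uniformly over $\mathbb F_2^k$ and put the rest on one additional point.

Draw a uniform nonzero $z\in\mathbb F_2^k$, independently of $s$. Let $\chi_z(x)=(-1)^{z\cdot x}$, extended by zero to the additional point. Set $w^\star=1+\chi_z/2$ and $V=s\chi_z$. Then $I(\Pi)\le k\log2\le\kappa$ and $T=sq/2$.

Relative to the model $w=1$, $V=0$, the likelihood given $(s,z)$ is
$$\prod_{i=1}^r\{1+a_i\chi_z(x_i)\}.$$
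Here $x_1,\dots,x_r$ are the observed covariates in $\mathbb F_2^k$, and the coefficients $a_i\in[-1,1]$ do not depend on $z$.

Under the reference model, with probability at least $0.9-2^{-16}$, we have $r\le k/5$ and the $x_i$ are linearly independent. On this event, the likelihood averages to $1$ over all $z$, and its value at $z=0$ is at most $2^r$. Its average over nonzero $z$ is therefore at least $1-2^{-16}$, for both signs. Hence $\tau\le0.2$, and (22) applies with $t=q/2$ and $p=0$. □

### C.3 Proof of Theorem 4.2

We use moment matching for Poisson mixtures, following Wu and Yang (2019). Let $r=\lceil\sqrt{\log n}\rceil+3$ and $u_i=1+i/r$ for $0\le i\le r$. The Lagrange weights for evaluation at zero are
$$\sigma_i=\prod_{l\ne i}\frac{u_l}{u_l-u_i}.$$
They satisfy
$$\sum_i\sigma_i=1,\qquad\sum_i\sigma_iu_i^a=0\quad(1\le a\le r),\qquad\sum_i|\sigma_i|\le\frac{(4r)^r}{r!}\le(4e)^r.$$
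Put $\eta=1/\sum_i|\sigma_i|$. Let $\nu$ assign mass $\eta|\sigma_i|$ to $u_i$, and let $h(u_i)=\operatorname{sign}\sigma_i$.

Take $d=\lceil32ne^r\rceil$ and $\delta=\sqrt{\kappa/d}$. Given $s$, draw $d$ independent pairs $(U_j,V_j)$, with $V_j\in\{-1,1\}$, from the law
$$\nu(u)\{1+s\delta h(u)v\}/2.$$
On $\{1,\dots,d\}$, let $P(j)$ be proportional to $U_j$, let the target law be uniform, and let $V(j)=V_j$. Then $1/2\le w^\star\le2$. Since $U$ is independent of $s$,
$$I(U;V)\le I(U;V\mid s)\le d\delta^2=\kappa.$$

Given $s$, the variable $sT$ has mean $\delta\eta$ and variance at most $1/d$. The assumed lower bound on $\kappa$ ensures $\kappa\eta^2\ge2$. Cantelli's inequality therefore gives $\mathbb P(sT<\delta\eta/4)\le8/17$.

The target sample is uninformative. Replace the source counts by independent Poisson variables with means $\lambda U_j$, where $\lambda=8n/d$. Reveal $V_j$ in every occupied cell. This experiment simulates the original one except with probability $0.01$.

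An empty cell has the same probability under both signs. The total variation distance for one cell is therefore
$$\delta\sum_{l\ge1}\Big|\mathbb E_\nu\Big[h(U)e^{-\lambda U}\frac{(\lambda U)^l}{l!}\Big]\Big|\le\sum_{a>r}\frac{(4\lambda)^a}{a!}\le e^{-r(r+1)}.$$
The first inequality follows by expanding the exponential, because all terms of degrees $1,\dots,r$ vanish. Summing over cells and accounting for the simulation gives
$$\tau\le33ne^{-r^2}+0.02<0.05.$$
Finally, $\delta\eta\ge e^{-C\sqrt{\log n}}\sqrt{\kappa/n}$. Applying (22) and enlarging $C$ completes the proof. □
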